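# DISJOINT RIM RANGES THAT FORCE A COMMON OPTIMAL PARTITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the costs and right-hand sides of a linear program vary along $k$ directions, and the optimal partition is known to be constant on each of finitely many polytopes of parameters. Greenberg's Optimal Partition Convexity Theorem infers nothing more when these ranges are disjoint. We determine exactly which further coincidences hold for every linear program: they are given by self-stresses of tensegrity frameworks. For $k\le 2$ there are none. For $k\ge 3$ and every $N\ge3$, there are $N$ disjoint segments that force a common partition, although no $N-1$ of them force any coincidence. The number of premises needed remains unbounded for congruent cubes, and for axis-parallel segments even when they may be lengthened by any fixed factor. Finally, nothing is forced when the radii of the ranges are less than their least mutual distance. For $k\ge6$ this ratio cannot be increased.

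**Key words.** Linear programming, sensitivity analysis, parametric programming, optimal partition, tensegrity, expansive motion.

## 1. Introduction.

We study the linear program and its dual,

$$P:\ \min\{cx: x\ge0,\ Ax\ge b\},\qquad D:\ \max\{\pi b:\pi\ge0,\ \pi A\le c\},$$

when the rim data, $r=(b,c)$, move along directions $h^i=(\delta b^i,\delta c^i)$:

$$(b(p),c(p))=r+p_1h^1+\cdots+p_kh^k,\qquad p\in R^k.$$

Greenberg [11, Lemma 3.1 and Theorem 3.3] proved that the parameters having a given optimal partition form a convex set. This lets an analyst combine ranges without looking at the matrix. If the partition is constant on two ranges that meet, it is constant on their convex hull. To see how far this can be improved, we ask the following.

- Can ranges that do not meet be forced to have the same optimal partition?
- If so, is it enough to examine a bounded number of ranges at a time?
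- How far apart must the ranges be to exclude every such inference?

Earlier work on optimal partitions describes the regions of a given program, for one parameter [1, 11] or for one right-hand side parameter and one cost parameter [9]. When only $b$ varies, the regions are governed by convex liftings [2, 18]. For general parametric complementarity problems, the critical regions are convex but need not meet face to face [3]. Inverse parametric programming [12] prescribes the solution as a function of $p$, but does not prescribe where the partition stays constant. I know of no earlier inference from disjoint ranges that is valid for arbitrary simultaneous variation, and of no lower bound on the size of such inferences. Our tools come from rigidity theory [5, 15, 16] and monotone operators [7, 8, 14], and they are credited where they are used.

Section 2 fixes the terminology. Section 3 characterizes the valid inferences. Sections 4 and 5 contain the main constructions, which address the second and third questions.

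## 2. Terms and Concepts.

Write $s=Ax-b$ and $d=c-\pi A$, and let $\sigma(\cdot)$ denote the support of a non-negative vector. A program with an optimal solution has a *strictly complementary* one [10], in which $\sigma(d)$ is the complement of $\sigma(x)$ and $\sigma(s)$ is the complement of $\sigma(\pi)$. These supports do not depend on the choice of such a solution, and they form the *optimal partition*.

A *model* consists of $A$, $r$ and $h^1,\dots,h^k$, with any number of rows and columns. Its optimal partition at $p$, when there is an optimal solution, is denoted $\Pi(p)$. A *range* is a nonempty polytope in $R^k$, and a *family* is a finite list of ranges. A model *respects* a family if $\Pi$ is defined and constant on each range. The family is

- *free* if some model that respects it gives the ranges pairwise different partitions;
- *locked* if every model that respects it gives all the ranges the same partition.

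The ranges of a free family are disjoint. For a locked family, $\Pi$ is constant on the convex hull of all the ranges.

Let $V$ be the disjoint union of the vertex sets of the ranges. A pair in $V$ is *inner* if its members belong to the same range, and it is a *cross* pair otherwise. A *motion* assigns a vector $w^u\in R^k$ to each $u\in V$. Its *strain* on a pair is

$$\Delta(u,v)=\langle w^u-w^v,\ u-v\rangle .$$

The motion is *expansive* if the strain is zero on inner pairs and non-negative on cross pairs. It is *strictly expansive* if, in addition, all cross strains are positive. It is *rigid* if $w^u=F(u)$ for an affine map $F$ with skew-symmetric linear part, in which case all strains vanish.

We use two elementary facts. Suppose all strains vanish on $U\subseteq V$. By polarization, the quadratic form $(y,w)\mapsto\langle y,w\rangle$ then vanishes on the span of the vectors $(u-v,\,w^u-w^v)$, $u,v\in U$. If $U$ also affinely spans $R^k$, the motion is rigid on $U$. Indeed, this isotropic subspace has dimension at most $k$ and projects onto $R^k$, so it is the graph of a skew-symmetric map.

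A *stress* assigns weights $\omega_{uv}=\omega_{vu}$ to the pairs so that each $u\in V$ is in *equilibrium*:

$$\sum_v\omega_{uv}(v-u)=0.$$

Every stress and every motion satisfy

$$\sum_{\{u,v\}}\omega_{uv}\Delta(u,v)=\sum_u\Big\langle w^u,\sum_v\omega_{uv}(u-v)\Big\rangle=0. \tag{2.1}$$

We call a stress *proper* if its cross weights are non-negative and not all zero. The inner weights are unrestricted.

Finally, compact sets $C_1,\dots,C_N$ are *separable* if there are affine functions $\phi_i$ such that $\phi_i>\phi_j$ on $C_i$ for all $j\ne i$.

**LEMMA 2.1.**

(1) *A separable family is free, by a model in which only $b$ varies.*

(2) *Compact sets are separable if their images under some affine map lie in pairwise disjoint closed Euclidean balls.*

(3) *If a family is divided into separable groups whose unions are separable, the family is separable.*

*Proof.* (1) Use $\min\{x: x\ge0,\ x\ge\phi_j(p)+\kappa\ \ \forall j\}$, with one column and a large constant $\kappa$. On $C_i$, the level is positive, row $i$ has price 1, and every other row has positive surplus.

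(2) For a ball with center $o_i$ and radius $\rho_i$, take $\phi_i(y)=|y|^2+\rho_i^2-|y-o_i|^2$. This is affine, and it is at least $|y|^2$ exactly on that ball. Compose with the given map.

(3) To the function of each group, add a small positive multiple of the function of each of its members. □

## 3. The Valid Inferences.

Given a strictly complementary solution $(x^p,\pi^p)$ at $p$, define $w^p\in R^k$ by

$$w^p_i=\pi^p\,\delta b^i-\delta c^i\,x^p. \tag{3.1}$$

The sum of these two terms is the differential Lagrangian of Mills [13], but here we need their difference. The non-negativity in the next lemma is an instance of the monotonicity of saddle functions [14].

**LEMMA 3.1.** *If $\Pi(p)$ and $\Pi(q)$ are defined, then*

$$\langle w^p-w^q,\ p-q\rangle=d^qx^p+\pi^qs^p+d^px^q+\pi^ps^q .$$

*This is zero if $\Pi(p)=\Pi(q)$, and it is positive otherwise.*

*Proof.* Put $G(p,q)=d^qx^p+\pi^qs^p=c(q)x^p-\pi^qb(p)$. Since $G(p,p)=G(q,q)=0$,

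$$G(p,q)+G(q,p)=(\pi^p-\pi^q)(b(p)-b(q))-(c(p)-c(q))(x^p-x^q),$$

which is the identity. Its four terms are non-negative. By strict complementarity, $d^qx^p=0$ exactly when $\sigma(x^p)\subseteq\sigma(x^q)$. The other terms give the reverse inclusion and the two inclusions for the prices. □

Thus every model that respects a family produces an expansive motion. The next theorem supplies a converse. The equivalence of (2) and (3) is the usual duality for tensegrity frameworks [16]. The program in the proof is suggested by the representation of monotone sets by convex functions [8].

**THEOREM 3.2 (STRESS CRITERION).** *The following are equivalent for a family in $R^k$.*

(1) *It is free.*

(2) *It has a strictly expansive motion.*

(3) *It has no proper stress.*

*When they hold, the model in (1) can be chosen with $k+2$ rows and $|V|$ columns. If $\omega$ is a proper stress, every model that respects the family has $\Pi(u)=\Pi(v)$ whenever $\omega_{uv}>0$.*

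*Proof.* Lemma 3.1 shows that (1) implies (2). Together with (2.1), it also gives the last assertion. Motzkin's transposition theorem, applied to the linear system in (2), shows that (2) and (3) are equivalent.

Now let $w$ be strictly expansive. For $u\in V$, let $\bar u$ and $\bar w^u$ be the averages of $v$ and $w^v$ over the vertices $v$ of the range of $u$. For $\varepsilon>0$, define

$$\hat u=u+\varepsilon(u-\bar u),\qquad \hat w^u=w^u+\varepsilon(w^u-\bar w^u),\qquad \hat\Delta(u,v)=\langle\hat w^u-w^v,\ \hat u-v\rangle .$$

If $u$ and $v$ belong to the same range, $(\hat u-v,\ \hat w^u-w^v)$ is in the isotropic subspace described in §2, so $\hat\Delta(u,v)=0$. Choose $\varepsilon$ so small that $\hat\Delta(u,v)>0$ for all cross pairs. Consider

$$\min\Big\{\sum_u\langle\hat w^u,\hat u-p\rangle\,x_u:\ x\ge0,\ \sum_u\hat u\,x_u=p,\ \sum_ux_u=1\Big\}.$$

The matrix is fixed, and the rim data are affine in $p$.

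Let $p=v\in V$. We have $v=(\hat v+\varepsilon\bar v)/(1+\varepsilon)$, and $\bar v$ is the average of the points $\hat u$ of that range. Hence there is a feasible $x$ whose support is exactly the vertex set of the range. Give the first $k$ rows the prices $w^v$, and give the last row the price $-\langle w^v,v\rangle$. The reduced cost of column $u$ is $\hat\Delta(u,v)$, which is zero on that support and positive elsewhere.

To obtain the form $P$, write the $k+1$ equations as inequalities and append the negative of their sum. Every surplus is then zero. Give the new row a large price $\kappa$, and add $\kappa$ to the other prices. This makes all prices positive without changing the reduced costs, so the solution is strictly complementary. Therefore two members of $V$ have the same partition exactly when they belong to the same range. Convexity extends each partition to its whole range. □

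This gives the strongest possible extension of the convexity theorem to a finite list of ranges.

**COROLLARY 3.3.** *As long as the family has a proper stress, choose a cross pair of positive weight and replace its two ranges by their convex hull. Two of the original ranges have the same partition in every model that respects the family if, and only if, this procedure merges them.*

*Proof.* By Theorem 3.2 and convexity, a merger does not change the set of models that respect the family. The final family is free. □

Each step is a linear feasibility problem. We next show that a free family implies nothing about other points either. This is a strict version of the Debrunner–Flor extension property [7].

**COROLLARY 3.4.** *Suppose a family is free, and $p\ne q$ do not lie in a common range. Then some model that respects the family has different optimal partitions at $p$ and $q$.*

*Proof.* It suffices to show that the family remains free when a point $q$ outside all the ranges is added as a new range. Suppose the larger family has a proper stress $\omega$, and let $W=\sum_u\omega_{qu}$. Then $W>0$, since the original family has no proper stress. Equilibrium at $q$ gives $q=\sum_u\omega_{qu}u/W$. It follows that

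$$\omega'_{uv}=\omega_{uv}+\omega_{qu}\omega_{qv}/W$$

is a stress of the original family. Its cross weights are non-negative, so they must all be zero. Hence the vertices with $\omega_{qu}>0$ belong to one range. That range contains $q$, which is a contradiction. □

For two directions, the criterion reduces our first question to the planar theory of expansive motions of Connelly, Demaine and Rote [5] and Streinu [17]. We use the following form of their results [15, Lemma 2.1, Proposition 2.3 and Lemma 3.2].

> Take a non-crossing straight-line graph on planar points in general position. Suppose each vertex has an edge-free angle exceeding $180^\circ$, and some edge of the convex hull is missing. Then there is a non-rigid motion whose strains are all non-negative and vanish on the edges. The strains also vanish on all pairs of vertices of any convex polygon in the graph.

**COROLLARY 3.5.** *For $k\le2$, every family of disjoint ranges is free.*

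*Proof.* For $k=1$, use Lemma 2.1. For $k=2$, we find, by induction on the number of ranges, rigid motions $F_i$ such that

$$\psi_{ij}(p,q)=\langle F_i(p)-F_j(q),\ p-q\rangle>0\quad\text{on } C_i\times C_j\quad(i\ne j).$$

One range is trivial. Otherwise, enclose the $C_i$ in the interiors of disjoint convex polygons $D_i$ whose vertices are in general position. Some hull edge belongs to no $D_i$, or else one polygon would contain the others. The quoted result gives rigid motions $F_i$ of the polygons, not all equal.

We have $\psi_{ij}(p,q)=\langle F_i(p)-F_j(p),p-q\rangle=\langle F_i(q)-F_j(q),p-q\rangle$. So $\psi_{ij}$ is affine in each argument and non-negative on $D_i\times D_j$. If it vanishes at an interior point, it vanishes identically, and $F_i=F_j$. Group the ranges that have equal $F_i$. Apply the induction hypothesis to each group, and add a small positive multiple of the resulting motions. □

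## 4. Lower Bounds for Three Directions.

An *inference with $t$ premises* is a true statement of the form "every model that respects these $t$ ranges has $\Pi(p)=\Pi(q)$." Suppose every $t$ ranges of a family are free. By Corollary 3.4, such an inference, applied to ranges of the family or to parts of them, yields only what was already known. Repeated application therefore makes no progress. If the family is locked, inferences with $t$ premises are incomplete.

We construct such families in $R^3$. They serve for every $k\ge3$ by inclusion of $R^3$ in $R^k$.

**THEOREM 4.1 (UNBOUNDED PREMISES).** *For every $N\ge3$, there is a locked family of $N$ disjoint segments in $R^3$, all of whose proper subfamilies are free.*

*Proof.* Let $a_1,\dots,a_N$ be the vertices of any convex $N$-gon, in counterclockwise order, with indices modulo $N$. Put

$$g_j=a_{j+1}-a_j,\qquad u_j=(a_j,0),\qquad v_j=(g_j,1),\qquad S_j=[u_j,v_j].$$

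The $2N$ endpoints are distinct. (For a regular polygon, this is an affine image of a classical tensegrity prism [6].)

Assign weight $-1$ to each pair $u_jv_j$, weight $1$ to each of $u_{j+1}v_j$ and $u_ju_{j+1}$, and weight $1/N$ to each $v_iv_j$. The other weights are zero. Since $\sum_ig_i=0$, the equilibrium sums are

$$\begin{aligned}
\text{at }u_j:&\quad (v_{j-1}-v_j)+(u_{j+1}-2u_j+u_{j-1})=0,\\
\text{at }v_j:&\quad (u_{j+1}-u_j)+\tfrac1N\textstyle\sum_i(v_i-v_j)=(g_j,0)-(g_j,0)=0 .
\end{aligned}$$

This is a proper stress that links every two segments, so the family is locked.

By relabeling, it remains to prove that $S_1,\dots,S_{N-1}$ are free. Let $n_j$ be $g_j$ turned clockwise by a right angle, so that $n_j$ is an outward normal of the polygon. Define

$$w^{u_j}=0,\qquad w^{v_j}=(n_j,\ \langle n_j,a_j\rangle).$$

The strains are

$$\Delta(u_i,u_j)=0,\qquad\Delta(v_i,v_j)=\langle n_i-n_j,\,g_i-g_j\rangle=0,\qquad\Delta(u_i,v_j)=\langle n_j,\,a_j-a_i\rangle .$$

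The last is zero for $i\in\{j,j+1\}$ and positive otherwise.

Suppose the subfamily has a proper stress $\omega$. By (2.1), a pair $u_iv_j$ can have nonzero weight only if it is an edge of the path

$$u_1,\ v_1,\ u_2,\ v_2,\ \dots,\ u_{N-1},\ v_{N-1}.$$

The third coordinate of the equilibrium equation says that the weights of the path edges at each vertex sum to zero. Starting at $u_1$, we find that they all vanish. In particular, the inner weights vanish, so $\omega\ge0$. Applying (2.1) to the motion $w^u=u$ gives $\sum\omega_{uv}|u-v|^2=0$. Thus $\omega=0$, a contradiction.

Every proper subfamily is therefore free. Since $N\ge3$, this also shows that the segments are disjoint. □

Ranges are commonly obtained by varying one parameter at a time. Such ranges can be locked too, and for the following three we can say exactly when.

**Example.** For $T>0$, consider

$$L_1=\{(a,1,-1)\},\qquad L_2=\{(-1,a,1)\},\qquad L_3=\{(1,-1,a)\},\qquad |a|\le T.$$

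Their lines are at mutual distance 2, and a cyclic shift of coordinates permutes them. We show that *they are free for $T<T_0=3+2\sqrt3$, and locked for $T\ge T_0$.*

Let $z_i^\pm$ be the endpoint of $L_i$ with $a=\pm T$, with indices modulo 3. Use the following weights.

| pair | weight |
|---|---|
| $z_i^+z_{i+1}^+$ and $z_i^-z_{i+1}^-$ | $\alpha=T^2+3$ |
| $z_i^-z_{i+1}^+$ | $\beta=T^2+6T-3$ |
| $z_i^+z_{i+1}^-$ | $\gamma=T^2-6T-3$ |
| $z_i^+z_i^-$ | $6-2T^2$ |

At each endpoint, the three equilibrium equations are the identities

$$\begin{aligned}
(T-3)\alpha&=2\beta+(T+1)\gamma,\\
(T-1)\beta&=(T+3)\alpha+2\gamma,\\
2T(2T^2-6)&=2T\alpha+(T-1)\beta+(T+1)\gamma .
\end{aligned}$$

For $T\ge T_0$ we have $\alpha,\beta>0$ and $\gamma\ge0$, so the family is locked.

For the converse, let $\lambda=3/T_0^2$. Give the point $(a,1,-1)$ the velocity $(0,\,1+\lambda a,\,-1+\lambda a)$, and extend this cyclically. Inner strains are zero. The strain between the point of $L_i$ with parameter $a$ and the point of $L_{i+1}$ with parameter $a'$ is

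$$6+(1-\lambda)(a-a')-2\lambda aa'.$$

This is affine in each variable, and its values at the corners of $[-T_0,T_0]^2$ are $0,0,0$ and $24$. It is therefore positive in the interior, so the family is free for $T<T_0$.

For $3\le T<T_0$, different partitions require both $b$ and $c$ to vary. If only $b$ varies, the same prices serve throughout a range, and if only $c$ varies, the same levels do. In either case we can take (3.1) to be constant on each $L_i$. The three strains with $a=-3$ and $a'=3$ all have difference vector $(-2,-2,-2)$, so they sum to zero. By Lemma 3.1, the partitions coincide.

We now build a stronger lower bound from this example. Fix $T=7$, for which all twelve cross weights are positive. For an integer $n\ge 2$, put $\ell=14/(2n+1)$, and let $I_{ij}$ be the part of $L_i$ with

$$-7+(2j-2)\ell\ \le\ a\ \le\ -7+(2j+1)\ell,\qquad j=1,\dots,n.$$

Each piece has length $3\ell$. Consecutive pieces overlap in length $\ell$, and pieces whose indices have the same parity are disjoint. The next proof uses the standard argument that infinitesimal rigidity survives perturbation [16]. Linkages with touching bars are used in a similar way in [4].

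**LEMMA 4.2.** *For each $n$, every family of segments obtained by a sufficiently small perturbation of the endpoints of the $I_{ij}$ is locked.*

*Proof.* We first show that every expansive motion of the unperturbed family $\{I_{ij}\}$ is rigid.

The $i$-th velocity component has a common value, $\mu_{ij}$, at the two ends of $I_{ij}$. Of two consecutive pieces, each has its upper end strictly beyond the lower end of the other. The corresponding strains give $\mu_{ij}\ge\mu_{i,j+1}\ge\mu_{ij}$. Hence $\Delta(z_i^+,z_i^-)=0$. The stress in the example and (2.1) now show that all strains among the six points $z_i^\pm$ vanish. These points affinely span $R^3$, so after subtracting a rigid motion we may suppose their velocities are zero.

Every other endpoint $q$ lies in the interior of the convex hull of the six points. To see this, let an affine function be non-negative on the hull and zero at $q\in L_i$. It vanishes at $z_i^+$ and $z_i^-$. Equilibrium at $z_i^+$, with positive cross weights, makes it vanish at the other four points as well, so it is identically zero.

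Now $\langle w^q,q-z\rangle\ge0$ for all six points $z$. Since $q$ is interior, $w^q=0$. This proves rigidity.

Suppose there are families, arbitrarily close to this one, that are not locked. By Lemma 3.1, each has an expansive motion that is not rigid. Subtract its orthogonal projection onto the rigid motions, and scale it to unit norm. A subsequence converges to an expansive motion of $\{I_{ij}\}$ that has unit norm and is orthogonal to every rigid motion. This contradicts the first part. □

The next theorem also treats cubes, which are the regions reported by the tolerance approach [19]. Let $e_1,e_2,e_3$ denote the unit vectors.

**THEOREM 4.3 (ROBUST LOWER BOUND).** *Let $t\ge2$ and $M\ge1$ be integers.*

(1) *There is a locked family of $42tM$ disjoint axis-parallel segments in $R^3$ such that any $t$ of them are separable, even after each is lengthened by the factor $M$ about its midpoint.*

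(2) *There is a locked family of $84t$ disjoint, congruent, axis-parallel cubes in $R^3$ such that any $t$ of them are separable.*

*Proof.* We begin with an observation. Suppose compact sets $C_{ij}$, $i=1,2,3$, satisfy two conditions:

(a) for each $i$, the sets $C_{i1},\dots,C_{in}$ are separable;

(b) each $C_{ij}$ lies in a closed ball of radius $\rho<1/t$ centered on $L_i$.

Then any $t$ of the sets are separable. Indeed, intersect each of their balls with the line of its $L_i$. On each line, the union of these diameters consists of disjoint closed intervals of length at most $2t\rho<2$. Form the larger balls that have these intervals as diameters. Each chosen set lies in one of them. They are pairwise disjoint, because their radii are less than 1 and the lines are at distance 2. Now apply Lemma 2.1 (2) and (3).

(1) Take $n=14tM$, and use the segments $I_{ij}+j\eta e_{i+1}$. For small $\eta>0$ they are locked, by Lemma 4.2. Let $C_{ij}$ be the lengthened segments. For fixed $i$, the coordinate $p_{i+1}$ maps them to distinct points, which gives (a). Their half-length is $3M\ell/2$, so (b) holds for small $\eta$ with $\rho=2M\ell<1/t$.

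(2) Take $n=28t$. Let $C_{ij}$ be the axis-parallel cube of side $3\ell$ whose center is the midpoint of $I_{ij}$ plus $(-1)^j(\tfrac32\ell+\eta)e_{i+1}$. It contains $I_{ij}+(-1)^j\eta e_{i+1}$, so the cubes are locked for small $\eta>0$.

For fixed $i$, the coordinate $p_{i+1}$ maps the even cubes and the odd cubes to two disjoint intervals. The coordinate $p_i$ maps cubes of the same parity to disjoint intervals. Lemma 2.1 gives (a). As $\eta\to0$, the greatest distance from the midpoint of $I_{ij}$ to a point of its cube tends to $\ell\sqrt{27/2}$. So (b) holds for small $\eta$ with $\rho=4\ell<1/t$.

In both cases, disjointness follows from the separability of pairs. □

Thus any $t$ of these ranges can have different partitions in a program with one column and fixed costs. The whole family forces one partition in every program, however its costs and right-hand sides depend affinely on $p$. The shape matters in (2), since ranges inside disjoint Euclidean balls are always free, by Lemma 2.1.

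## 5. Relation to the Distance Between Ranges.

The ranges in Theorem 4.3 nearly touch. We now determine how much room a locked family can have. The *radius* of a range $C$ is $\min_{o\in C}\max_{p\in C}|p-o|$, which for a segment is half its length. The *gap* of a family of at least two ranges is the least Euclidean distance between two of them.

**THEOREM 5.1 (SEPARATION THRESHOLD).**

(1) *For every $k$, a family is separable, and hence free, if all its radii are less than its gap.*

(2) *For every $k\ge6$ and $\varepsilon>0$, there is a locked family of at least two disjoint congruent segments in $R^k$ whose radius is less than $1+\varepsilon$ times its gap.*

*Proof.* (1) Let $o_i\in C_i$ attain the radius. For $p\in C_i$ and $j\ne i$ we have $|p-o_i|<|p-o_j|$. So the affine functions $|p|^2-|p-o_i|^2$ separate the ranges.

(2) It suffices to take $k=6$. We arrange parallel segments along a lattice in $R^3$, and wrap the arrangement around a large torus in $R^6=\mathbb C^3$.

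Let $\mathbf 1=(1,1,1)$, and choose a rational number $\nu$ with $1/(1+\varepsilon)<\sqrt2\,\nu<1$. For $j=1,2,3$, put

$$n_j=\nu(3e_j-\mathbf 1),\qquad f_j=\mathbf 1+n_j .$$

The $n_j$ are orthogonal to $\mathbf 1$, and

$$\Big|\sum_jm_jn_j\Big|^2=3\nu^2\sum_{j<l}(m_j-m_l)^2. \tag{5.1}$$

The $f_j$ are rational and linearly independent. The lattice $\Lambda$ that they generate therefore contains $Q\mathbb Z^3$ for arbitrarily large integers $Q$. Let $\rho$ be the radius of a circle of circumference $Q$, and define

$$X(y)=\rho\,\big(e^{\mathrm iy_1/\rho},\ e^{\mathrm iy_2/\rho},\ e^{\mathrm iy_3/\rho}\big),\qquad y^\pm=X(y\pm\mathbf 1).$$

The family consists of the segments $S_y=[y^-,y^+]$ for $y\in\Lambda/Q\mathbb Z^3$. Translations by $\Lambda$ act as isometries of $\mathbb C^3$ that permute these segments transitively. Since $X$ does not increase distances, the radius is at most $\sqrt3$, and $S_y$ lies within $\sqrt3$ of $X(y)$.

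*The gap.* It is enough to compare $S_0$ with $S_y$, where $y\in\Lambda$ is nonzero and has coordinates in $[-Q/2,Q/2]$. For such $y$ we have $|X(y)-X(0)|\ge|y|/2$. If $|y|>6\sqrt3$, the distance between the segments thus exceeds $\sqrt3>\sqrt6\,\nu$.

The remaining $y$ lie in a finite set independent of $Q$. As $Q\to\infty$, $X(y)-X(0)\to\mathrm iy$ uniformly on bounded sets. The distance therefore tends to that between $[-\mathbf 1,\mathbf 1]$ and $y+[-\mathbf 1,\mathbf 1]$ in $R^3$. Write $y=\sum m_jf_j$. If the integers $m_j$ are not all equal, this distance is at least $\sqrt6\,\nu$, by (5.1). Otherwise $y$ is a nonzero integer multiple of $3\cdot\mathbf 1$, and the distance is at least $\sqrt3$.

Hence the lower limit of the gap is at least $\sqrt6\,\nu$. Since $\sqrt3/(\sqrt6\,\nu)<1+\varepsilon$, the required ratio holds for large $Q$.

*The stress.* Take $Q$ so large that $0,\pm f_1,\pm f_2,\pm f_3$ are distinct modulo $Q$. For all $y$ and $j$, assign

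- weight $1$ to the pair $y^+,\ (y+f_j)^-$;
- weight $-\beta$ to the pair $y^+,\ y^-$;
- weight $\gamma$ to the pair $y^+,\ (y+f_j)^+$ and to the pair $y^-,\ (y+f_j)^-$.

The neighbors of $y^+$ are obtained by adding $n_j-\mathbf 1$, $-2\cdot\mathbf 1$ and $\pm f_j$ to the argument of $X$. In any fixed coordinate, the three vectors $n_j-\mathbf 1$ have the entry $-(1-2\nu)$ once and $-(1+\nu)$ twice. The three vectors $f_j$ have the entry $1+2\nu$ once and $1-\nu$ twice.

Put $E(a)=1-e^{-\mathrm ia/\rho}$. After division by a nonzero factor, each of the three complex equilibrium equations at $y^+$ becomes

$$E(1-2\nu)+2E(1+\nu)-\beta E(2)+\gamma\Gamma=0, \tag{5.2}$$

where $\Gamma=2\,\mathrm{Re}\,[E(1+2\nu)+2E(1-\nu)]$ is positive for large $Q$. At $y^-$ all the increments change sign, which gives the complex conjugate of (5.2). So any real solution $(\beta,\gamma)$ of (5.2) defines a stress.

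The imaginary part of (5.2) determines

$$\beta=\frac{\sin((1-2\nu)/\rho)+2\sin((1+\nu)/\rho)}{\sin(2/\rho)}\ \longrightarrow\ \frac32 .$$

The real part then determines $\gamma$. Since $2\rho^2\,\mathrm{Re}\,E(a)\to a^2$,

$$2\rho^2\,\Gamma\gamma\ \longrightarrow\ 6-(1-2\nu)^2-2(1+\nu)^2=3-6\nu^2>0 .$$

For large $Q$ the stress is therefore proper. By Theorem 3.2, $S_y$ and $S_{y+f_j}$ have the same partition in every model that respects the family. The $f_j$ generate $\Lambda$, so the family is locked. □

## 6. Summary.

The results give the following limits on improving the Optimal Partition Convexity Theorem, when only the ranges are known.

- The coincidences that hold for every linear program are exactly those obtained from proper stresses and convexity. With at most two directions, convexity alone suffices.
- With three or more directions, inferences with a bounded number of premises do not suffice. This remains true for congruent cubes, and for one-parameter ranges even when the premises are lengthened by any fixed factor.
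- Among locked families of at least two disjoint ranges, the infimum of the ratio of largest radius to gap is exactly 1 for $k\ge6$. For $k=3,4,5$ we have not determined it. Theorem 5.1 and the example in §4 place it between 1 and $(3+2\sqrt3)/2$.
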